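# A Short Proof of Local Quadratic Convergence of the Newton Method on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine connection on a finite dimensional Lie group defines a Newton method whose steps follow translated 1-parameter subgroups. Mahony and Manton showed that the method converges locally quadratically to a non-degenerate critical point of a smooth cost, provided the 1-parameter subgroups are geodesics. In this paper the result is proved, for any affine connection and any $C^3$ cost, by one Taylor expansion in one real variable. The error is measured by the left invariant derivatives of the cost. The proof needs neither Dynkin's formula, nor parallel transport, nor a derivative of the iteration map.

## 1. Introduction

Many problems in linear algebra, control and signal processing ask for a critical point of a function on a Lie group. When a suitable Riemannian metric is available, the Newton methods of Gabay (1982) and Smith (1994) apply. Methods built on the group structure were given by Mahony (1996) and by Owren and Welfert (2000), and were placed in a common framework by Mahony and Manton (2002). The convergence theorem of that paper has two parts. Proposition 3.3, whose proof is sketched there, treats the Newton method in canonical coordinates. Lemma 3.4 extends it to every connection for which the 1-parameter subgroups are geodesics.

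Other proofs of local quadratic convergence on manifolds may be found in Absil et al. (2008, Theorem 6.3.2), Manton (2015) and Sprecher (2016). The simplest known to the present author is the calculus argument, which shows that the derivative of the iteration map vanishes at the solution (Adler et al., 2002; Hüper and Trumpf, 2004; Absil et al., 2008, §6.3.1). Each of these proofs estimates the position of the next iterate. It must therefore account for the way a step taken at the present iterate appears in coordinates centred at the solution, or compare the corresponding distances.

In this paper the *residual* at the next iterate is estimated instead. The idea is classical in Euclidean space (Ortega and Rheinboldt, 1970; Dembo et al., 1982). Its closest earlier uses are in Riemannian trust-region methods (Absil et al., 2007; Goyens and Royer, 2024) and in Kantorovich theorems on Lie groups (Wang and Li, 2011; He et al., 2013). Neither that idea nor the convergence theorem is claimed as new. The contribution is the observation that, in a left invariant frame, a one line residual estimate proves both parts of the theorem at once. The connection enters only through a term that already has the residual as a factor.

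Section 2 writes the Newton iteration in a left invariant frame, and Section 3 proves the theorem. Section 4 compares the proof with earlier ones. Section 5, on which the proof does not depend, applies it to the two examples of Mahony and Manton.

## 2. The Newton iteration in a left invariant frame

This section fixes notation and puts the Newton equation in matrix form.

Let $G$ be a Lie group of dimension $n$ and $\mathfrak g$ its algebra of left invariant vector fields. A basis $E_1,\dots,E_n$ identifies $\mathfrak g$ with Euclidean $\mathbb R^n$. Two elementary properties of the exponential are used (Warner, 1983, Chapter 3). First, $t\mapsto\sigma\exp(tZ)$ is an integral curve of $Z\in\mathfrak g$, so that

$$\frac{d}{dt}\,u(\sigma\exp(tZ))=(Zu)(\sigma\exp(tZ)) \tag{1}$$

for every $C^1$ function $u$. Second, for $\mu\in G$ the map $X\mapsto\mu\exp(X)$ is a diffeomorphism from a ball about $0$ onto a neighbourhood of $\mu$. As in Mahony and Manton (2002), distance from $\mu$ is measured there by $|\mu\exp(X)|_\mu:=|X|$.

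Let $f:G\to\mathbb R$ be a $C^3$ function and $\nabla$ an affine connection on $G$. The geometric Hessian is

$$\operatorname{Hess}f(Z,Y)=(\nabla_Z df)(Y)=ZYf-(\nabla_ZY)f. \tag{2}$$

**ALGORITHM 2.1** (Newton iteration for the connection $\nabla$).

*Given $\sigma_k\in G$, find $Z\in\mathfrak g$ with $\operatorname{Hess}f_{\sigma_k}(Z,\cdot)=-df_{\sigma_k}$.*

*Take $\sigma_{k+1}=\sigma_k\exp(Z)$ as the next iterate.* □

This is the iteration of Mahony and Manton's Lemma 3.4. (The minus sign is missing from their Eq. (10), but appears in their Eqs (4) and (11).)

**REMARK 2.2.** Their Algorithm 3.1, the subject of their Proposition 3.3, is a special case. It computes $Z$ from the ordinary gradient and Hessian at $0$ of $X\mapsto f(\sigma\exp(X))$. By Eq. (1), the first two derivatives of this function in the direction $Z$ are $Zf(\sigma)$ and $ZZf(\sigma)$. By polarization its Hessian is

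$$\tfrac12(ZY+YZ)f=ZYf-\tfrac12[Z,Y]f.$$

As they observed, this is Eq. (2) for the connection with $\nabla_ZY=\frac12[Z,Y]$ on $\mathfrak g$. □

Write $\nabla_{E_j}E_i=\sum_l\Gamma_{ji}^lE_l$, where the $\Gamma^l_{ji}$ are smooth functions on $G$. Define the residual $F:G\to\mathbb R^n$ and two matrix valued functions by

$$F_i=E_if,\qquad J_{ij}=E_jF_i,\qquad C_{ij}=\sum_l\Gamma_{ji}^lF_l.$$

Then $ZF=JZ$ for $Z\in\mathfrak g$. Taking $Y=E_i$ in Eq. (2), the Newton equation reads

$$F+JZ=CZ. \tag{3}$$

A point $\mu$ is critical when $F(\mu)=0$. It is non-degenerate when the Hessian form $(Z,Y)\mapsto ZYf(\mu)$ is non-degenerate, that is, when $J(\mu)$ is invertible. Saddle points are allowed.

## 3. Local quadratic convergence

The following theorem contains both Proposition 3.3 and Lemma 3.4 of Mahony and Manton (2002).

**THEOREM 3.1.** *Let $\mu$ be a non-degenerate critical point of a $C^3$ function $f$ on a Lie group $G$, and let $\nabla$ be any affine connection on $G$. There exist $r,K>0$ such that, if $|\sigma_0|_\mu<r$, every step of Algorithm 2.1 is uniquely defined, $\sigma_k\to\mu$, and*

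$$|\sigma_{k+1}|_\mu\leqslant K|\sigma_k|_\mu^2\qquad\text{for all }k\geqslant0.$$

*Proof.* By Eq. (1), $F(\mu\exp(X))=J(\mu)X+o(|X|)$. Since $J(\mu)$ is invertible, there are $a,b>0$ and a compact neighbourhood $V$ of $\mu$ with

$$a|\tau|_\mu\leqslant|F(\tau)|\leqslant b|\tau|_\mu,\qquad\tau\in V. \tag{4}$$

Evaluate $F,J,C$ at $\sigma$ and let $\sigma\to\mu$. The $\Gamma_{ji}^l$ are bounded on $V$, so $C=\mathbf O(|F|)$ and $J-C\to J(\mu)$. Hence, for $\sigma$ near $\mu$, Eq. (3) has a unique solution $Z=\mathbf O(|F|)$, and the arc $\sigma\exp(tZ)$, $0\leqslant t\leqslant1$, lies in $V$. The functions $E_iE_jF$ are also bounded on $V$, so Taylor's formula in $t$ and Eq. (3) give

$$\begin{aligned}F(\sigma\exp(Z))&=F+JZ+\int_0^1(1-t)\,(ZZF)(\sigma\exp(tZ))\,dt\\&=CZ+\mathbf O(|Z|^2)=\mathbf O(|F|^2).\end{aligned} \tag{5}$$

By Eq. (4) there are therefore $r,K>0$ such that $|\sigma\exp(Z)|_\mu\leqslant K|\sigma|_\mu^2$ whenever $|\sigma|_\mu<r$. Decrease $r$ so that $Kr\leqslant\frac12$. Each step then at least halves the distance to $\mu$, and the theorem follows by induction. □

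**REMARK 3.2.** The proof applies unchanged to Eq. (3) for any $C^2$ map $F:G\to\mathbb R^n$ with $F(\mu)=0$ and $J(\mu)$ invertible, and any matrix function $C=\mathbf O(|F|)$. In particular, the coefficients $\Gamma^l_{ji}$ need only be bounded near $\mu$. Their continuity plays no part. □

## 4. Comparison with earlier proofs

This section identifies the work that has been removed. Every proof must write down the Newton equation, check that it is solvable near $\mu$, and finish with an induction. Beyond these common steps, Section 3 uses only Eq. (4), which comes from the definition of the derivative, and Eq. (5).

Mahony and Manton (2002) write $\sigma=\mu\exp(X)$ and invoke the Euclidean analysis to bound $X+Z$. They then use Dynkin's formula to compare $X+Z$ with $\log(\exp(X)\exp(Z))$. For a general connection they split off the torsion, estimate the resulting change in $Z$, and use Dynkin's formula again. None of these steps occurs above.

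The proof of Smith (1994) concerns the Levi-Civita connection and uses parallel transport and a curvature estimate. Absil et al. (2008, Theorem 6.3.2) estimate the error in a chart, term by term. Manton (2015) reaches greater generality by passing from a Euclidean theorem to perturbed Hessians, then to moving coordinates, and then to manifolds. The direct proof of Sprecher (2016) has two lemmas: a Taylor estimate along the vector that points to the solution, and a distance estimate for retractions, obtained there from the Nash embedding. It treats only symmetric Hessians, so it does not cover connections with torsion.

The calculus argument is the nearest competitor. In the present notation it studies the map

$$N(X)=\log\big(\exp(X)\exp(Z(X))\big),\qquad Z(X)=-\big((J-C)^{-1}F\big)(\mu\exp(X)),$$

and, beyond the common steps, proceeds as follows.

(i) It shows that $N$ is $C^2$, using the smoothness of the Hessian, the connection and matrix inversion.

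(ii) It differentiates $(J-C)^{-1}F$ to obtain $DZ(0)=-I$.

(iii) It differentiates the group product in canonical coordinates to obtain $DN(0)=I+DZ(0)=0$.

(iv) It applies Taylor's theorem to $N$.

That argument is also short, and the gain over it lies more in what must be verified than in length. In Section 3, steps (i)–(iii) are replaced by Eq. (4), and Taylor's theorem is applied to the given function $F$ along a single curve. No inverse matrix, connection coefficient or product of exponentials is differentiated. The saving shows in the hypotheses. Step (i) calls for a $C^4$ cost (cf. Manton, 2015, §3), and it is unavailable in the setting of Remark 3.2, where $N$ may be discontinuous at points arbitrarily near $0$.

Finally, the residual arguments cited in Section 1 share the mechanism of Eq. (5). In the Riemannian versions the gradients at successive iterates lie in different spaces, and are compared by parallel transport or through the derivative of a retraction. The Kantorovich versions also establish the existence of a solution, and use majorizing sequences to do so. Here all residuals lie in one copy of $\mathbb R^n$ and the solution is given, so neither device is required.

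## 5. Two examples

In this section the argument is applied to the examples of Mahony and Manton (2002, §5). The Cartan-Schouten $(-)$, $(0)$ and $(+)$ connections are given on $\mathfrak g$ by $\nabla_ZY=\lambda[Z,Y]$, with $\lambda=0,\frac12,1$ respectively.

### 5.1. ZEROS OF VECTOR FIELDS

Implicit integration on a Lie group requires a zero of a vector field $W=\sum_iF_iE_i$ (Owren and Welfert, 2000). The Newton equation $\nabla_ZW=-W$ is Eq. (3) with

$$CZ=-\sum_iF_i\nabla_ZE_i,$$

which is $-\lambda[Z,F]$ for a Cartan-Schouten connection. Thus $C=\mathbf O(|F|)$. By Remark 3.2, if $W$ is $C^2$, the iteration for any affine connection converges locally quadratically to each zero at which $J$ is invertible.

### 5.2. THE EXACT RATE FOR AN EIGENVALUE PROBLEM

Equation (5) also yields the leading error term. Let $f$ be smooth, $\mu$ a non-degenerate critical point and $\nabla$ a Cartan-Schouten connection. Let $h$ and $c$ be the second and third derivatives at $0$ of $X\mapsto f(\mu\exp(X))$. Then $h(X,Y)=XYf(\mu)$, and polarization gives

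$$c(X,X,Y)=\tfrac13(XXY+XYX+YXX)f(\mu)=XXYf(\mu)-h(X,[X,Y]).$$

The second equality uses $XYX=XXY-X[X,Y]$ and $YXX=XYX-[X,Y]X$.

Write $\sigma=\mu\exp(X)$ and $\sigma\exp(Z)=\mu\exp(X^+)$. For fixed $Y\in\mathfrak g$, Eqs (3) and (5) give

$$Yf(\mu\exp(X^+))=\lambda[Z,Y]f(\sigma)+\int_0^1(1-t)\,ZZYf(\sigma\exp(tZ))\,dt.$$

Here $Z=-X+\mathbf O(|X|^2)$ by Eq. (3), and $X^+=\mathbf O(|X|^2)$ by Theorem 3.1. Expanding each term about $\mu$ yields

$$h(X^+,Y)=\tfrac12c(X,X,Y)+\big(\tfrac12-\lambda\big)h(X,[X,Y])+\mathbf O(|X|^3). \tag{6}$$

The bracket term vanishes when $Y=X$. Hence $X^+=\mathbf O(|X|^3)$ if and only if $c$ and $(\frac12-\lambda)h(X,[X,Y])$ both vanish identically.

Take $G=SO(3)$ and $f(U)=\operatorname{tr}\big(U^TAU\operatorname{diag}(1,2,3)\big)$, where $\mu^TA\mu=\operatorname{diag}(d_1,d_2,d_3)$ has distinct diagonal entries. Expanding $f(\mu e^X)=\sum_{i,j}j\,d_i\,\big((e^X)_{ij}\big)^2$ gives

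$$f(\mu e^X)=f(\mu)+\sum_{i<j}(d_i-d_j)(j-i)X_{ij}^2+(d_1-2d_2+d_3)X_{12}X_{13}X_{23}+\mathbf O(|X|^4).$$

Thus $\mu$ is a non-degenerate critical point, and $c=0$ exactly when $d_1-d_2=d_2-d_3=:\delta$. In that case

$$h(X,[X,Y])=6\delta X_{13}(X_{12}Y_{23}-Y_{12}X_{23}),$$

which is not identically zero. The cubic bound therefore holds exactly when the $(0)$ connection is used and $d_1,d_2,d_3$ are in arithmetic progression. This confirms the contrast between the $(0)$ and $(-)$ connections reported by Mahony and Manton, but shows that it requires a condition on the eigenvalues. The third order term of this cost was studied earlier by Smith (1994).

## 6. Conclusions

Near a non-degenerate critical point of a $C^3$ cost, the residual in a left invariant frame is comparable to the distance from that point. Along a Newton step, the constant and linear terms of the residual cancel up to the product $CZ$, which is of second order for every affine connection. These two facts suffice to prove local quadratic convergence on any Lie group, compact or not.
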